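\documentclass[11pt,fleqn]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{{\mathbb R}}
\newcommand\Prob{{\mathbb P}}
\newcommand\Exp{{\mathbb E}}
\newcommand\cM{{\mathcal M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Measures that agree on all balls]{Measures that agree on all balls of a $p$-Banach space, and a failure of universal approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Networks on a topological vector space can be built without linear functionals, from functions of the distances to finitely many points. In a normed space one such layer is universal on every compact set, by the Preiss--Ti\v{s}er theorem that balls determine measures. We show that both statements can fail when the triangle inequality is weakened. For every $0<p<1$ we construct a separable $p$-Banach space with an unconditional basis, and two mutually singular, compactly supported probability measures on it that agree on every ball. On a compact subset of this space, shallow radial networks with arbitrary centers and locally bounded profiles fail to approximate a continuous linear functional. Two hidden layers suffice.
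\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Most universal approximation theorems with infinite dimensional inputs read the input through finitely many continuous linear functionals \cite{Chen-Chen,Ismailov,Saini,Bag-Gho}. In a general topological vector space (TVS) such functionals may be hard to describe, and without local convexity there may be none except zero. Zappala \cite{Zappala} recently proposed to use points and neighborhoods instead, and proved approximation theorems both with and without local convexity. In the locally convex case his first layer consists of the explicit functions
\begin{equation}\label{eq:cone}
x\longmapsto \max\{0,\ r-\|x-x_0\|\},
\end{equation}
where $\|\cdot\|$ is a seminorm. They are normalized to a partition of unity and followed by an ordinary neural network.

One would like to know whether the layer \eqref{eq:cone} is universal by itself, as a single layer is in $\R^n$ \cite{Cybenko,Park-Sandberg}. By duality, this asks whether compactly supported measures are determined by their values on balls, which is a classical question. Davies \cite{Davies} showed that the answer is negative in some compact metric space. Embedding his example in a linear space does not settle the matter there, because the new centers give new balls. After partial results \cite{Hoffmann,Christensen,Dinger}, Preiss and Ti\v{s}er \cite{Preiss-Tiser} proved that the answer is positive in every separable Banach space. See \cite{vanDelft} for recent work on general metric spaces. We are not aware of an earlier answer for general $p$-Banach spaces with $p<1$, although this is a setting in which networks without functionals are needed.

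The main result of this article, Theorem~\ref{thm:main}, shows that the Preiss--Ti\v{s}er theorem fails for every $p<1$. We construct a separable $p$-Banach space with two distinct probability measures that agree on all balls, of all centers and all radii. The measures have compact support. As a consequence, on a compact subset of this space no shallow radial network approximates a certain linear functional appreciably better than the zero function does (Corollary~\ref{cor:networks}). Thus the processing that follows the first layer in \cite{Zappala} can be omitted for scalar functions when the balls are convex (Theorem~\ref{thm:LC}), but not in general.

\section{Preliminaries}

All vector spaces are real and all TVSs are Hausdorff. We refer to \cite{KPR} for $p$-Banach spaces.

\begin{definition}
Let $0<p\le1$. A \emph{$p$-norm} is a function $\|\cdot\|$, positive away from $0$, such that $\|tx\|=|t|\|x\|$ and $\|x+y\|^p\le\|x\|^p+\|y\|^p$. A \emph{$p$-Banach space} is a $p$-normed space which is complete for the metric $\|x-y\|^p$.
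\end{definition}

A $p$-norm is also a $p'$-norm for every $p'<p$. If $p\ge1/2$, the mean value theorem gives
\begin{equation}\label{eq:holder}
\bigl|\|x\|-\|y\|\bigr|\le 6\|x-y\|^p\qquad\text{whenever }\|x\|,\|y\|\le9 .
\end{equation}

\begin{definition}
A \emph{shallow radial network} on a $p$-normed space $X$ is a finite sum $\sum_i\phi_i(\|x-x_i\|)$, with centers $x_i\in X$ and with locally bounded Borel profiles $\phi_i:[0,\infty)\to\R$. The functions \eqref{eq:cone} are called \emph{cones}.
\end{definition}

We write $c_{00}(\Lambda)$ for the space of finitely supported functions on a set $\Lambda$, with unit vectors $e_\lambda$. For $T>0$ we put $[t]_T=\max\{-T,\min\{t,T\}\}$. The \emph{lattice constant} of a $p$-norm on $c_{00}(\Lambda)$ is the least $C$ such that $\|z\|\le C\|z'\|$ whenever $|z_\lambda|\le|z'_\lambda|$ for all $\lambda$.

The theorem of Preiss and Ti\v{s}er \cite{Preiss-Tiser} states that two finite Borel measures on a separable Banach space that agree on all balls are equal. We use it only in the next section.

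\section{Radial networks in locally convex topological vector spaces}

We first record the positive statement, which is a direct consequence of \cite{Preiss-Tiser} and of the duality argument of \cite{Cybenko}.

\begin{theorem}\label{thm:LC}
Let $X$ be a locally convex TVS whose topology is generated by a directed family of seminorms, and let $K\subset X$ be compact. The cones associated with these seminorms span a dense subspace of $C(K)$.
\end{theorem}

\begin{proof}
Let $\mu$ be a signed Radon measure on $K$ that annihilates the cones. Fix one of the seminorms, let $Y$ be the associated Banach space, and let $\nu$ be the image of $\mu$ in $Y$. Since $X$ has dense image in $Y$, the measure $\nu$ annihilates all cones of $Y$. This says that $\int_0^r\nu(B(y,s))\,ds=0$ for all $y$ and $r$. Hence $\nu$ vanishes on all balls. The Preiss--Ti\v{s}er theorem, applied in the closed span of the compact support of $\nu$, gives $\nu=0$. The continuous functions that factor through one of the spaces $Y$ form an algebra, which is dense in $C(K)$ by the Stone--Weierstrass theorem. Therefore $\mu=0$.
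\end{proof}

With a second hidden layer, convexity plays no role. On a compact subset $K$ of any $p$-normed space the cones separate points, so polynomials in cones are dense in $C(K)$. By the classical theorem \cite{Pinkus}, so are the functions obtained by feeding finitely many cones into a ReLU network with one hidden layer.

\section{A construction of non-convex balls}

It is easy to find measures that agree on all balls if they need not be Radon. For instance, if $\theta$ has a nonatomic law, then in $\ell_1(\Lambda)$ the vector $e_\theta$ is almost surely at distance $\|z\|+1$ from any given $z$. We start from an example of this kind. We then repeatedly discretize its random part, and repair the error by means of new coordinates and a much smaller random part.

Let $\Theta=[0,1)^2$, with Lebesgue measure.

\begin{definition}
A \emph{model of exponent $p$} consists of a finite set $S$ of \emph{sites}, an integer $k\ge1$, a coordinate space $E$ of finite dimension, and
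\[
m_a\in\R,\qquad y_a\in E,\qquad c_{a,1},\dots,c_{a,k}\in[0,1]\qquad(a\in S).
\]
The elements $(a,i,\theta)$ of $\Lambda=S\times\{1,\dots,k\}\times\Theta$ are called \emph{labels}, and $i$ is the \emph{index} of the label. The space $V=E\oplus c_{00}(\Lambda)$ carries a $p$-norm $\|\cdot\|$, and a weighted $\ell_1$-norm $|\cdot|$ in which all the $e_\lambda$ have the same length. With $\theta_1,\dots,\theta_k$ independent and uniform on $\Theta$, put
\[
Y_a=y_a+\sum_{i=1}^k c_{a,i}\,e_{a,i,\theta_i}.
\]
We require the following, for some $L\ge1$.
\begin{itemize}
\item[(M1)] $|z|\le L\|z\|$ and $\bigl|\|z\|-\|z'\|\bigr|\le L|z-z'|$ for all $z,z'\in V$.
\item[(M2)] If $z$ vanishes at $(a,i,\theta)$ and $(a,i,\theta')$, then $\|z+te_{a,i,\theta}\|$ and $\|z+te_{a,i,\theta'}\|$ differ by at most $L|t||\theta-\theta'|$. They are equal if $i>1$.
\item[(M3)] $\sum_a m_a\Prob(\|z+tY_a\|<1)=0$ for all $z\in V$ and $t\in\R$.
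\end{itemize}
The model has \emph{bound} $B$ if $\|\cdot\|\le B|\cdot|$ and $|Y_a|\le B$ for all $a$. Its \emph{mesh} is $\sup_\lambda\|e_\lambda\|$. Its \emph{radius} is the supremum of $\|\sum_ic_ie_{a,i,\theta_i}\|$ over $a\in S$, $c_i\in[0,1]$ and $\theta_i\in\Theta$. Its \emph{measure} is $\sum_am_a\delta_{y_a}$.
\end{definition}

By (M2), the norms that we integrate are continuous in the Lebesgue variables outside a closed null set, so they are measurable. By homogeneity, (M3) gives
\begin{equation}\label{eq:exact}
\sum_am_a\,\Exp\,\Phi(\|z+tY_a\|)=0
\end{equation}
for every bounded Borel function $\Phi$. In particular, $\sum_am_a=0$.

The order of the quantifiers in the next lemma is what allows it to be iterated.

\begin{lemma}\label{lem:step}
Let $1/2\le p'<p<1$, $B\ge1$ and $0<\sigma\le1/4$. There is $\varepsilon>0$ with the following property. For every model of exponent $p$, bound $B$ and mesh at most $\varepsilon$, there is $B'\geq 1$ such that, for every $\varepsilon'>0$, there is a model of exponent $p'$, bound $B'$ and mesh at most $\varepsilon'$ whose data satisfy:
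\begin{itemize}
\item[(i)] $E'\subset V$ is spanned by $E$ and finitely many $e_\lambda$, and $\|\cdot\|'=\|\cdot\|$ on $E'$.
\item[(ii)] Every $y'_{a'}$ has the form $y_a+\sum_ic_ie_{a,i,\theta_i}$ with $c_i\in[0,1]$. The new measure is $\sum_am_a\nu_a$, where $\nu_a$ is the law of $Y_a$ when the $\theta_i$ are independent and uniform on a certain finite set.
\item[(iii)] $\sum|m'_{a'}|\le\sum|m_a|+\sigma$, the new radius is at most $8\sigma$, and the lattice constant increases by a factor of at most $1+\sigma$.
\end{itemize}
\end{lemma}

We outline the proof. Discretizing the $\theta_i$ creates a small error, which we cancel with auxiliary atoms of small total mass. Corrections by small masses, repeated at infinitely many scales, go back to Davies \cite{Davies}. Each atom receives new random coordinates that identify it, and the new ball is deformed according to these coordinates. A center may contain such coordinates too, and this leads to the linear system solved in Step 3. On very large balls we argue differently: the new coordinates cancel the position of the atom altogether. This is possible because $|t|^p/|t|\to\infty$ as $t\to0$. The outcome is a function with values in $[0,1]$, which we turn into a set by dithering, a device from quantization \cite{Schuchman}.

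\begin{proof}
\emph{Step 1. Constants.} Put $q=(p+p')/2$. Choose $u_0\in(0,10^{-4})$, and then $\eta\in(0,1/100)$ with $e^{40\eta}\le1+\sigma$, so that
\begin{equation}\label{eq:eta}
\begin{aligned}
\exp(400u^q)&\le1+u^{p'}&&\text{for }0\le u\le u_0,\\
e^{40\eta}(1+u^p)^{p'/p}&\le1+u^{p'}&&\text{for }u_0\le u\le1.
\end{aligned}
\end{equation}
Since $q<p<1$, we can choose $\tau\in(0,1)$ so small that $\gamma=16B^2\tau^{1-p}/\sigma$ satisfies
\begin{equation}\label{eq:tau}
6\gamma^p\le\eta,\qquad \min\{2\gamma^p,(2B^2u/\sigma)^p\}\le u^q\quad\text{for }0\le u\le1 .
\end{equation}
Define $\kappa$, $c_0$ and $\varepsilon$ by
\[
\kappa=\frac{\sigma\tau}4,\qquad c_0^p=\frac1{32(1+1/\kappa)},\qquad \varepsilon^p=\frac{\sigma c_0}{100}.
\]
These numbers depend only on $p,p',B,\sigma$.

Now let the model be given. Choose $\rho\in(0,\tau]$ with $4LB\rho^{1-p}/\sigma\le1/10$, and put
\[
B'=2B+4\rho^{p-1},\qquad M(t)=(|t|+\rho)^p-\rho^p+|t| .
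\]
The function $M$ is increasing and concave in $|t|$, hence subadditive. It is convex as a function of $|t|^p$, and its Lipschitz constant is at most $2\rho^{p-1}$. We have $|t|\le M(t)\le|t|+|t|^p$, and
\begin{equation}\label{eq:M}
\begin{aligned}
&uM(t)\le M(ut)\le u^pM(t)&&\text{for }0\le u\le1,\\
&|t|^p\le\tfrac52M(t)&&\text{for }|t|\ge\rho,\\
&\min\{|t|,T\}\le4T^{1-p}M(t)&&\text{for }T\ge\rho .
\end{aligned}
\end{equation}

Given $\varepsilon'$, fix integers $n\ge4\sigma/\varepsilon'$ and $J\ge8n/(\sigma\rho)$. The remaining parameters are a small $\delta>0$, large integers $G$ and $h$, a small $\beta>0$, and a large integer $N$. They are chosen in this order, subject to conditions that will appear below. From the start we require
\[
\delta\le\eta/3,\qquad \delta\le\sigma M(c_0\rho/4)/4,\qquad 2n\rho^{p-1}/h\le\delta/10 .
\]
The letter $C$ denotes constants that may depend on everything except $N$.

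\medskip
\emph{Step 2. The new atoms.} Let $\Theta_N=\{0,1/N,\dots,(N-1)/N\}^2$. Fix distinct points $\theta^{g,j}\in\Theta$ with irrational coordinates, for $1\le g\le G$ and $1\le j\le J$. Let $E'$ be spanned by $E$ and by all $e_{a,i,\theta}$ such that $\theta\in\Theta_N$ or $\theta$ is one of the $\theta^{g,j}$.

A \emph{main node} is a pair $l=(a,\vec\theta)\in S\times\Theta_N^k$. We put
\[
y_l=y_a+\sum_ic_{a,i}e_{a,i,\theta_i},
\]
and we let $\omega_l$ be the unit mass at $0\in V$.

An \emph{auxiliary node} is a tuple $l=(a,\vec\theta,i,g,j)$, where $(a,\vec\theta)$ is as before, $i\le k$, $g\le G$ and $j\le J$. We call $(g,j)$ its \emph{type}, and we put
\[
y_l=y_a+\sum_{i'<i}c_{a,i'}e_{a,i',\theta_{i'}}+\sum_{i'>i}c_{a,i'}e_{a,i',\theta^{g,j}} .
\]
For such a node, integration with respect to $\omega_l(dv)$ means that
\begin{equation}\label{eq:v}
v=c_{a,i}e_{a,i,\xi_i}+\sum_{i'>i}c_{a,i'}\bigl(e_{a,i',\xi_{i'}}-e_{a,i',\theta^{g,j}}\bigr).
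\end{equation}
Here $\xi_{i+1},\dots,\xi_k$ are integrated against Lebesgue measure, and $\xi_i$ against Lebesgue measure minus the uniform probability on $\Theta_N$. Thus $\omega_l$ has total mass $0$ and total variation $2$. We always have $|y_l|\le B$ and $|v|\le2B$.

Replacing the continuous variables by discrete ones, one at a time, gives a telescoping identity. For every type $(g,j)$,
\begin{equation}\label{eq:telescope}
N^{-2k}\sum_l m_{a}\int\Phi(\|z+t(y_l+v)\|)\,\omega_l(dv)=\sum_am_a\Exp\,\Phi(\|z+tY_a\|)=0 .
\end{equation}
On the left, $l$ runs over the main nodes and the auxiliary nodes of type $(g,j)$, and $a$ is the first entry of $l$.

For a node $l$ and $r\in\{0,\dots,h\}$, put
\[
c_{l,r}=\begin{cases}c_0+r/(2h),&l\text{ main},\\ r/(2h),&l\text{ auxiliary},\end{cases}
\qquad
m_{l,r}=\begin{cases}m_a,&l\text{ main and }r=0,\\0,&\text{otherwise}.\end{cases}
\]
The new sites are the triples $(l,r,\iota)$ with $\iota\in\{0,1\}$, and $k'=2n$. The site $(l,r,\iota)$ has position $y_l$. Its first $n$ amplitudes are $1$, and its last $n$ amplitudes are $c_{l,r}$. The masses are
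\[
m'_{l,r,0}=N^{-2k}(m_{l,r}-\beta),\qquad m'_{l,r,1}=N^{-2k}\beta .
\]
Then (ii) holds. The number of nodes divided by $N^{2k}$ does not depend on $N$, so a small $\beta$ gives $\sum|m'_{a'}|\le\sum|m_a|+\sigma$. We write the elements of $V'=E'\oplus c_{00}(\Lambda')$ as $z=(x,w)$, and we put
\[
|z|=|x|+|w|,\qquad |w|=\frac1n\sum_\lambda|w_\lambda| .
\]
It remains to construct $\|\cdot\|'$.

\medskip
\emph{Step 3. A linear system.} Let $\varphi$ be the continuous function equal to $1$ on $(-\infty,1-\delta]$, equal to $0$ on $[1,\infty)$, and affine in between.

A \emph{state} is a tuple $(x,s,b,T)$ with $x\in E'$, $s\ge0$, $\rho\le T\le\tau$ and $0\le b\le T/\kappa$. A \emph{list} for this state is a finite sequence $H=((l_j,r_j,t_j))_j$ with $|t_j|\ge T/4$ and $\sum_j|t_j|\le2n/\sigma$. Its length is at most $J$. We write $\hat t=t-[t]_T$. We shall construct functions
\[
f_H(x,s,b,T)=\varphi(\|x\|+s)\prod_jm_{l_j,r_j}+R_H(x,s,b,T),
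\]
with $R_\emptyset=0$, which are invariant under reordering $H$ and under changing the signs of $x$ and of all the $t_j$ together. They will have three properties.
\begin{itemize}
\item[(a)] If $R_H\ne0$, then $1-3\delta/5\le\|x\|+s\le1-2\delta/5$.
\item[(b)] $|R_H|\le C/N$, and $R_H$ is $C$-Lipschitz in the state and the $t_j$, where $E'$ carries $|\cdot|$.
\item[(c)] Fix a state, a list $H$ and a number $t$. Let $1_l$ be $1$ for auxiliary nodes and $0$ for main nodes. Whenever all its terms are defined,
\[
\sum_{l,r}f_{H,(l,r,t)}\bigl(x+\hat ty_l,\ s+\sigma M(c_{l,r}t),\ b+|t|1_l,\ T\bigr)=0 .
\]
\end{itemize}
It suffices to do this for ordered lists, with (c) valid for every position of the added entry, and then to average over the orderings.

We need some cutoff functions. For $x\in E'$, let $x_g$ be the part of $x$ on the labels whose last entry is one of $\theta^{g,1},\dots,\theta^{g,J}$. Define $\pi_g(x)$ to be proportional to
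\[
\max\Bigl\{0,\ \min_{g'}|x_{g'}|+1/G-|x_g|\Bigr\},
\]
with $\sum_g\pi_g=1$. These functions are $C$-Lipschitz, and
\begin{equation}\label{eq:pi}
\pi_g(x)\ne0\quad\Longrightarrow\quad|x_g|\le(|x|+1)/G .
\end{equation}
Let $\zeta$ and $\Psi$ be Lipschitz functions with values in $[0,1]$. We take $\zeta=0$ on $(-\infty,-1]$ and $\zeta=1$ on $[0,\infty)$, and we take $\Psi=0$ on $(-\infty,1-3\delta/5]$ and $\Psi=1$ on $[1-\delta/2,\infty)$.

Given a state and a list, let $A$ be the set of those $j$ for which $l_j$ is auxiliary, and let $a_j$ be the first entry of $l_j$. For vectors $\vec r\,'$ with entries in $\{0,\dots,h\}$, put
\begin{align*}
s(\vec r\,')&=s+\sigma\sum_j\bigl(M(c_{l_j,r'_j}t_j)-M(c_{l_j,r_j}t_j)\bigr),\\
W(\vec r\,')&=\Psi\bigl(\|x\|+s(\vec r\,')\bigr).
\end{align*}
Set $W=0$ when some entry is $-1$. Let $\nabla W$ be the result of taking one backward difference in every variable. Put also
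\begin{align*}
x^\circ&=x-\sum_j\hat t_jy_{l_j},\qquad D=\sigma\sum_{j\in A}M(c_0t_j),\\
P&=\prod_jm_{a_j}\int\varphi\Bigl(\Bigl\|x+\sum_j\hat t_jv_j\Bigr\|+s(0)+D\Bigr)\prod_j\omega_{l_j}(dv_j),\\
\Gamma_g&=\pi_g(x^\circ)\,\zeta(s(0))\,\zeta\Bigl(\frac{b-\sum_{j\in A}|t_j|}{T}\Bigr).
\end{align*}
If $A\ne\emptyset$ and there is $g$ such that $l_j$ has type $(g,j)$ for every $j\in A$, define
\[
R_H=\Gamma_g\,P\,\nabla W(\vec r).
\]
Otherwise define $R_H=0$. The invariance under change of signs is clear.

Suppose that we are in the first case and that $\Gamma_gP\ne0$. We claim that
\begin{equation}\label{eq:depth}
1-2D<\|x\|+s(0)<1-2\delta,
\end{equation}
and that
\begin{equation}\label{eq:top}
W(\vec r\,')=1\quad\text{if }\vec r\,'\ge0\text{ and some }r'_j=h .
\end{equation}

Write $\tilde x=x+\sum_j\hat t_jv_j$. Since $P\ne0$ and $s(0)>-1$, we have $D<2$, and $\|\tilde x\|<2$ on a set of positive measure. Hence
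\begin{equation}\label{eq:bounded}
|x|,\ |x^\circ|\le2L+6Bn/\sigma .
\end{equation}
Let $x'$ be obtained from $\tilde x$ by omitting the first term of \eqref{eq:v} from each $v_j$ with $j\in A$. Different positions $j$ use different points $\theta^{g,j}$. Therefore, almost everywhere, $x'-x^\circ_g$ arises from $x-x^\circ_g$ by moving coordinates of index greater than $1$ to unused labels with the same site and index. By (M2) these two vectors have the same norm. By \eqref{eq:pi} and \eqref{eq:bounded}, a large $G$ ensures
\[
\bigl|\|x'\|-\|x\|\bigr|\le2L|x^\circ_g|\le\delta .
\]
If $\hat t_j\ne0$, then $|t_j|\ge\rho$. The bound on the mesh and \eqref{eq:M} thus give
\[
\|\tilde x-x'\|^p\le\varepsilon^p\sum_{j\in A}|\hat t_j|^p\le\frac{5\varepsilon^p}{2\sigma c_0}D=\frac D{40}.
\]
It follows that $x$, $x'$ and $\tilde x$ have norm at most $9$ almost everywhere. Since $\delta\le D/4$, inequality \eqref{eq:holder} yields $\bigl|\|\tilde x\|-\|x\|\bigr|\le D/2$ almost everywhere. The product of the $\omega_{l_j}$ has total mass zero, so the integrand of $P$ is neither almost everywhere $0$ nor almost everywhere $1$. The argument of $\varphi$ is therefore sometimes below $1$ and sometimes above $1-\delta$. This proves \eqref{eq:depth}.

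The last factor of $\Gamma_g$ gives $\sum_{j\in A}|t_j|\le(1+1/\kappa)T$. As $M(t)/|t|$ decreases in $|t|$,
\[
D\le\sigma c_0^p\sum_{j\in A}M(t_j)\le4\sigma c_0^p(1+1/\kappa)M(T/4)=\sigma M(T/4)/8 .
\]
If $r'_j=h$, then
\[
s(\vec r\,')-s(0)\ge\sigma\bigl(M(t_j/2)-M(c_0t_j)\bigr)\ge\sigma M(T/4)/4\ge2D .
\]
Together with \eqref{eq:depth}, this proves \eqref{eq:top}.

We now prove (a). By the choice of $h$, we have $s-\delta/10\le s(\vec r\,')\le s$ at all the nonnegative points $\vec r\,'$ that occur in $\nabla W(\vec r)$. If $\|x\|+s<1-3\delta/5$, then $W$ vanishes at these points. If $\|x\|+s>1-2\delta/5$, then $W=1$ at these points, so $\nabla W(\vec r)=0$ unless $\vec r=0$. The case $\vec r=0$ is excluded by \eqref{eq:depth}.

In (b), the Lipschitz bound follows from the formulas and (M1). To estimate $P$, choose $j\in A$ and fix all integration variables except the variable $\xi_i$ of $v_j$. The norm in the integrand has the form $\|z+te_{a,i,\xi_i}\|$, and $|z|,|t|\le C$ by \eqref{eq:bounded}. Let $\theta\in\Theta_N$. By (M1) and (M2), for almost every $\xi$ in the grid square with corner $\theta$,
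\[
\bigl|\|z+te_{a,i,\xi}\|-\|z+te_{a,i,\theta}\|\bigr|\le2L\,|z_{a,i,\theta}\,e_{a,i,\theta}|+2L|t|/N .
\]
The average of the right side over $\theta$ is at most $2L|z|/N^2+2L|t|/N$. Since $\varphi$ is Lipschitz, $|P|\le C/N$.

For (c), let $j$ be the position of the added entry. For a list without auxiliary nodes, $f_H$ equals $P=\sum_g\Gamma_gP$ if $\vec r=0$, and equals $0$ otherwise. At the states that occur in (c), the quantities $P$, $\Gamma_g$ and the function $W$ do not depend on $r$. The sum over $r$ of $\nabla W$ telescopes. By \eqref{eq:top}, when $\Gamma_gP\neq0$ it equals $1$ if all the $r$-entries of $H$ vanish, and $0$ otherwise.

We may therefore assume that these entries vanish. Then $s(0)\ge0$. Moreover $x^\circ$, $s(0)+D$ and the last factor of $\Gamma_g$ do not depend on $l$. Hence the sum in (c) is a sum of terms $\Gamma_g\sum_lP$, where $l$ runs over the main nodes and the auxiliary nodes of type $(g,j)$. Each term vanishes by \eqref{eq:telescope} and Fubini's theorem.

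\medskip
\emph{Step 4. A function annihilated by the new model.} Let $\sum'$ denote summation over the labels in $\Lambda'$ of index at most $n$. If $\lambda$ belongs to the site $(l,r,\iota)$, write $y_\lambda=y_l$, $1_\lambda=1_l$ and $m_\lambda=m_{l,r}$. For $z=(x,w)\in V'$, define
\begin{align*}
d(w)&=\frac1n{\sum}'|w_\lambda|,& b(w)&=\frac1n{\sum}'1_\lambda|w_\lambda|,\\
T(w)&=\max\{\rho,\kappa d(w)\},& U(w)&=\frac1n{\sum}'[w_\lambda]_{T(w)}\,y_\lambda,\\
\cM(w)&=\frac\sigma n\sum_\lambda M(w_\lambda),& Q(z)&=\|x-U(w)\|+\cM(w).
\end{align*}
At most $n/\kappa$ of the coordinates in $\sum'$ exceed $T(w)$ in absolute value, and $T$ is $\kappa$-Lipschitz. Therefore
\begin{equation}\label{eq:U}
|U(w)-U(w')|\le2B|w-w'| .
\end{equation}
We also have, for almost every $v\in\R$,
\begin{equation}\label{eq:radial}
\tfrac13Q(e^vz)\le\frac{d}{dv}Q(e^vz)\le2Q(e^vz).
\end{equation}
Indeed, by \eqref{eq:M} the derivative of $\cM$ lies between $p\cM$ and $\cM$. On the part of the ray where $T=\kappa d$, the map $U$ is homogeneous, so the derivative of $\|x-U\|$ is $\|x-U\|$. On the part where $T=\rho$, this derivative differs from $\|x-U\|$ by at most
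\[
\frac{LB}n{\sum}'\min\{|w_\lambda|,\rho\}\le\cM/10 .
\]

Let $\chi$ be an even Lipschitz function with values in $[0,1]$, equal to $0$ on $[-1/2,1/2]$ and to $1$ outside $(-1,1)$. Suppose that $d(w)\le2/\sigma$. Then
\[
\bigl(x-U(w),\ \cM(w),\ b(w),\ T(w)\bigr)
\]
is a state. Let $I$ be the set of labels $\lambda=((l,r,1),1,\theta)$ with $|w_\lambda|\ge T(w)/4$. Each $H\subset I$ gives a list with entries $(l,r,w_\lambda)$. Put $\chi_\lambda=\chi(w_\lambda/T(w))$. Evaluating $f_H$ at the above state, define
\begin{equation}\label{eq:F}
F(z)=\sum_{H\subset I}f_H\prod_{\lambda\in H}\frac{\chi_\lambda}\beta\prod_{\lambda\in I\setminus H}\Bigl(1-\frac{\chi_\lambda m_\lambda}\beta\Bigr).
\end{equation}
This vanishes when $d(w)\ge1/\sigma$, since then $\cM(w)\ge1$. We set $F=0$ when $d(w)>2/\sigma$. Labels with $\chi_\lambda=0$ have no effect on the sum. By (a) and (b),
\begin{equation}\label{eq:R}
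F=\varphi(Q)+R,\qquad|R|\le C/N,
\end{equation}
where $R$ is even and $C$-Lipschitz, and vanishes unless $1-3\delta/5\le Q\le1-2\delta/5$.

Fix $z\in V'$ and $t\in\R$. Almost surely the labels of $Y'_{a'}$ are outside the support of $z$, and then $F(z+tY'_{a'})$ does not depend on the random variables. We claim that
\begin{equation}\label{eq:Fexact}
\sum_{a'}m'_{a'}F(z+tY'_{a'})=0 .
\end{equation}
At all the points $z+tY'_{a'}$ the function $d$ has the same value $d(w)+|t|$, which we may assume to be at most $2/\sigma$. So $T$ has a common value as well. For $a'=(l,r,\iota)$, the state has the form
\[
\bigl(x_*+\hat ty_l,\ s_*+\sigma M(c_{l,r}t),\ b(w)+|t|1_l,\ T\bigr),
\]
where $x_*$ and $s_*\ge0$ do not depend on $a'$.

Let $F_{l,r}$ be the sum \eqref{eq:F} at this state, formed with the labels of $w$ only. Let $F^+_{l,r}$ be the same sum with $(l,r,t)$ added to every list. Put $\chi_*=\chi(t/T)$; we need $F^+_{l,r}$ only when $\chi_*\ne0$. The two sites $(l,r,0)$ and $(l,r,1)$ contribute $N^{-2k}$ times
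\begin{multline*}
(m_{l,r}-\beta)F_{l,r}+\beta\Bigl[\Bigl(1-\frac{\chi_*m_{l,r}}\beta\Bigr)F_{l,r}+\frac{\chi_*}\beta F^+_{l,r}\Bigr]\\
=(1-\chi_*)m_{l,r}F_{l,r}+\chi_*F^+_{l,r}.
\end{multline*}
The last terms sum to zero by (c). If $\chi_*\ne1$, then $\hat t=0$, so the state is the same for all $(l,r)$ with $m_{l,r}\ne0$. Since $\sum m_{l,r}=0$, this proves \eqref{eq:Fexact}.

\medskip
\emph{Step 5. From the function to a set.} Let $\theta(\lambda)$ be the last entry of $\lambda$, and put
\[
\Xi(z)=\sum_{\lambda\text{ of index }1}\chi(4w_\lambda/\rho)\,\theta(\lambda)\in\R^2,\qquad
\alpha_i(z)=2\operatorname{dist}(\Xi_i(z),\mathbb Z)\quad(i=1,2).
\]
The $\alpha_i$ take values in $[0,1]$, and their Lipschitz constants are bounded in terms of $n$ and $\rho$. Define the even functions
\begin{align*}
\bar R(z)&=\int_0^1R(e^{\delta u/20}z)\,du,\\
Q'(z)&=Q\bigl(e^{\delta\alpha_2(z)/20}z\bigr)+\delta\alpha_1(z)-\delta\bar R(z).
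\end{align*}
We take $N$ so large that $|R|\le1/5$, and we show that
\begin{equation}\label{eq:Qexact}
\sum_{a'}m'_{a'}\Prob\bigl(Q'(z+tY'_{a'})<1\bigr)=0\qquad(z\in V',\ t\in\R).
\end{equation}

Suppose first that $|t|<\rho/4$. Consider a dilate of $z+tY'_{a'}$ by a factor in $[1,2]$. In the notation of Step 4, it has $\hat t=0$ and $\chi_*=0$. So the values of $Q$ and $R$ at this dilate do not depend on $\iota$, and they are the same for all $(l,r)$ with $m_{l,r}\ne0$. The law of $\Xi(z+tY'_{a'})$ does not depend on $a'$. Summing over $\iota$ and using $\sum m_{l,r}=0$ gives \eqref{eq:Qexact}.

Suppose now that $|t|\ge\rho/4$, and write $Z=z+tY'_{a'}$. Almost surely $\Xi(Z)=\Xi(z)+\theta_1$, so $(\alpha_1(Z),\alpha_2(Z))$ is uniform on $[0,1]^2$. The values of $Q$ and $R$ on the ray through $Z$ are almost surely independent of the $\theta_i$. Integrating first in $\alpha_1$, we get
\[
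\Prob(Q'(Z)<1)=\int_0^1\varphi\bigl(Q(e^{\delta u/20}Z)-\delta\bar R(Z)\bigr)\,du .
\]
If $\bar R(Z)\ne0$, then by \eqref{eq:radial} all the numbers $Q(e^{\delta u/20}Z)$ lie in $[1-4\delta/5,1-\delta/5]$. The argument of $\varphi$ then stays in the interval where $\varphi$ has slope $-1/\delta$. In all cases, therefore,
\[
\Prob(Q'(Z)<1)=\int_0^1\varphi\bigl(Q(e^{\delta u/20}Z)\bigr)du+\bar R(Z)=\int_0^1F(e^{\delta u/20}Z)\,du .
\]
Now \eqref{eq:Qexact} follows from \eqref{eq:Fexact}, applied to the dilates of $(z,t)$.

\medskip
\emph{Step 6. The set $\{Q'<1\}$ is the unit ball of a $p'$-norm.} Put $Q_0(z)=\|x\|+\cM(w)$, and let $\|\cdot\|_0$ be the Minkowski functional of $\{Q_0\le1\}$. Since $\|x\|$ is a convex function of $\|x\|^p$, and $M(t)$ is a convex function of $|t|^p$,
\[
Q_0(uz+u'z')\le u^pQ_0(z)+u'^pQ_0(z')\qquad(u,u'\ge0,\ u^p+u'^p=1).
\]
Hence $\|\cdot\|_0$ is a $p$-norm. It satisfies $\|x\|\le\|z\|_0$ and $\sigma|w|\le\|z\|_0$.

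On $\{Q_0\le4\}$ we have $T\le\tau$, so the last line of \eqref{eq:M} gives $\|U(w)\|\le\gamma$. By \eqref{eq:holder}, \eqref{eq:tau} and \eqref{eq:U}, on this set we have
\begin{equation}\label{eq:Q}
|Q-Q_0|\le\eta,\qquad|Q(z)-Q(z')|\le13\|z-z'\|_0^q\quad\text{if }\|z-z'\|_0\le1 .
\end{equation}
By \eqref{eq:radial}, this set contains $\{Q\le3\}$.

Consider the shell $\Omega=\{1/2\le Q\le2\}$. We have $Q'<1$ where $Q\le1/2$, and $Q'>1$ where $Q\ge2$. On $\Omega$ we have $|Q'-Q|\le3\delta$. Along a ray $v\mapsto e^vz$ in $\Omega$, the derivatives of the $\alpha_i$ are bounded in terms of $n,\rho,\sigma$. The derivative of $\delta\bar R$ is at most $40\sup|R|$ in absolute value. So if $\delta$ is small and $N$ is large, \eqref{eq:radial} gives
\[
\frac d{dv}Q'(e^vz)\ge\frac1{10}\quad\text{almost everywhere in }\Omega .
\]
Thus every ray crosses $\{Q'=1\}$ exactly once. It follows that $\{Q'<1\}=\{\|\cdot\|'<1\}$ for an even, homogeneous function $\|\cdot\|'$, positive away from $0$, and that
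\begin{equation}\label{eq:gauge}
\bigl|\log\|z\|'\bigr|\le10\,|Q'(z)-1|\qquad(z\in\Omega).
\end{equation}
Applying this where $Q_0=1$, we obtain
\begin{equation}\label{eq:close}
e^{-20\eta}\|z\|_0\le\|z\|'\le e^{20\eta}\|z\|_0 .
\end{equation}

Next we claim that
\begin{equation}\label{eq:Qprime}
|Q'(z)-Q'(z')|\le20\|z-z'\|_0^q\qquad(z,z'\in\Omega,\ \|z-z'\|_0\le1/2).
\end{equation}
Write $u=\|z-z'\|_0$, so that $|z-z'|\le(L+1/\sigma)u$. With the dilation factor frozen, $Q$ changes by at most $14u^q$, by \eqref{eq:Q}. The changes of $\alpha_1$ and $\alpha_2$ contribute at most $u$ if $\delta$ is small in terms of $n,\rho,\sigma,L$. By \eqref{eq:R}, the change of $\delta\bar R$ is at most $C\min\{1/N,u\}\le CN^{q-1}u^q$, which is at most $u^q$ for large $N$. This proves \eqref{eq:Qprime}, and all parameters are now fixed.

Let $\|z\|'=1$ and $\|z'\|'=u\le1$. If $u\le u_0$, then $z+z'\in\Omega$ by \eqref{eq:Q} and \eqref{eq:close}. So \eqref{eq:gauge} and \eqref{eq:Qprime} give $\|z+z'\|'\le\exp(400u^q)$. If $u\ge u_0$, then \eqref{eq:close} gives $\|z+z'\|'\le e^{40\eta}(1+u^p)^{1/p}$. In both cases \eqref{eq:eta} yields
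\[
(\|z+z'\|')^{p'}\le1+u^{p'} .
\]
Hence $\|\cdot\|'$ is a $p'$-norm.

It remains to verify the other assertions. Property (M3) is \eqref{eq:Qexact}. By \eqref{eq:close}, $\|\cdot\|'$ is equivalent to $|\cdot|$. Since $Q'$ is Lipschitz on $\Omega$, \eqref{eq:gauge} and homogeneity show that $\|\cdot\|'$ is Lipschitz, which gives (M1). Moving a coordinate $t$ from $(a',i,\theta)$ to an unused label $(a',i,\theta')$ leaves $Q$ and $R$ unchanged on the whole ray. It changes $\Xi$ only if $i=1$, and then by at most $C|t||\theta-\theta'|$. So (M2) follows from \eqref{eq:gauge} and homogeneity. Since $Q'(x,0)=\|x\|$, we have (i).

Finally, $|Y'_{a'}|\le B+2$, and the upper bounds on $M$ give
\begin{gather*}
\|z\|_0\le\max\{B,2\sigma\rho^{p-1}\}|z|,\qquad\|e_\lambda\|_0\le2\sigma/n,\\
\Bigl\|\sum_{i\le2n}c_ie_{a',i,\theta_i}\Bigr\|_0\le4\sigma\qquad(c_i\in[0,1]).
\end{gather*}
The lattice constant of $\|\cdot\|_0$ is at most that of $\|\cdot\|$. By \eqref{eq:close}, the bound, the mesh, the radius and the lattice constant of the new model are as stated.
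\end{proof}

\section{Radial networks in non-locally convex topological vector spaces}

\begin{theorem}\label{thm:main}
Let $0<p<1$ and $0<\epsilon<1$. There exist a separable, non-locally convex $p$-Banach space $X$ with an unconditional basis, a compact set $K\subset X$, and mutually singular Borel probability measures $\nu_+,\nu_-$ on $K$, such that
\[
\nu_+(B)=\nu_-(B)
\]
for every open or closed ball $B$ of $X$. Moreover, there is a continuous linear functional $x^*$ on $X$ such that $|x^*|\le1$ on $K$ and
\[
\int x^*\,d\nu_+-\int x^*\,d\nu_-\ge2(1-\epsilon).
\]
\end{theorem}

\begin{proof}
We may assume that $p\ge1/2$. Choose $1>p_0>p_1>\dots>p$, and choose $\sigma_n\in(0,1/4]$ with $\sum_n\sigma_n^p\le\epsilon$.

Let $\varepsilon_0\le1$ be given by Lemma~\ref{lem:step} for $(p_0,p_1,1,\sigma_0)$. The initial model has $S=\{+,-\}$, $k=1$, $E_0=\{0\}$, $m_\pm=\pm1$ and $c_{\pm,1}=1$. Both $\|\cdot\|$ and $|\cdot|$ are $\varepsilon_0$ times the $\ell_1$-norm. It has bound $1$, mesh $\varepsilon_0$ and lattice constant $1$. Property (M3) holds because $\|z+tY_\pm\|=\|z\|+\varepsilon_0|t|$ almost surely.

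Suppose that the $n$-th model has been constructed. The lemma first provides a bound $B_{n+1}$. Let $\varepsilon_{n+1}$ be the number that the lemma associates with $(p_{n+1},p_{n+2},B_{n+1},\sigma_{n+1})$. We take for the next model one with bound $B_{n+1}$ and mesh at most $\varepsilon_{n+1}$. In this way the construction continues indefinitely.

By (i), the spaces $E_0\subset E_1\subset\cdots$ carry compatible $p$-norms. Let $X$ be the completion of their union. By (iii), the lattice constants are bounded by $\prod_n(1+\sigma_n)$, so the coordinate vectors form an unconditional basis of $X$.

Let $K$ be the closure of the set of all positions $y_a$ in the models with $n\ge1$. By (ii) and (iii), each position of model $n+1$ differs from a position of model $n$ by a vector of norm at most $8\sigma_{n-1}$. Since $\sum\sigma_n^p<\infty$ and every model has finitely many sites, $K$ is compact.

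Let $\mu_n$ be the measure of the $n$-th model. Its total variation is at most $2+\epsilon$. Let $\mu$ be the weak-star limit of a subsequence in $C(K)^*$.

Let $x^*$ be the sum of the coordinates of $E_1$ that belong to the initial site $+$, minus the sum of those that belong to $-$. By (ii), $|x^*|\le1$ on $K$ and $\int x^*d\mu_1=2$. Also by (ii), the coordinate projection onto $E_n$ maps $\mu_{n+1}$ to $\mu_n$. Hence $\int x^*d\mu=2$.

Let $z\in\bigcup_nE_n$, and let $\Phi$ be bounded and Lipschitz. For large $n$, identity \eqref{eq:exact} and the bound on the radius give
\[
\Bigl|\int\Phi(\|y-z\|^p)\,d\mu_n(y)\Bigr|\le(2+\epsilon)\operatorname{Lip}(\Phi)\,(8\sigma_{n-1})^p .
\]
Therefore $\int\Phi(\|y-z\|^p)\,d\mu(y)=0$. By density this holds for every $z\in X$. So the image of $\mu$ under $y\mapsto\|y-z\|$ is the zero measure, for every $z\in X$.

In particular $\mu(K)=0$. The positive and negative parts of $\mu$ thus have the same mass, which lies in $[1,1+\epsilon/2]$. Their normalizations $\nu_+$ and $\nu_-$ have the required properties.

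To be sure that the space is not locally convex, we may replace it by $X\oplus\ell_p$ with $\|(x,u)\|^p=\|x\|^p+\|u\|_p^p$. On $K$, the distance to $(z,u)$ is a function of the distance to $z$, so all the conclusions persist.
\end{proof}

\begin{corollary}\label{cor:networks}
Let $X$, $K$, $x^*$ and $\nu_\pm$ be as in Theorem~\ref{thm:main}, and put $\nu=(\nu_++\nu_-)/2$. Every shallow radial network $f$ on $X$ satisfies
\[
\sup_K|x^*-f|\ \ge\ \int|x^*-f|\,d\nu\ \ge\ 1-\epsilon .
\]
\end{corollary}

\begin{proof}
Each function $\|x-x_i\|$ has the same law under $\nu_+$ and $\nu_-$. Hence $\int f\,d\nu_+=\int f\,d\nu_-$, and
\[
2(1-\epsilon)\le\int(x^*-f)\,d(\nu_+-\nu_-)\le2\int|x^*-f|\,d\nu .\qedhere
\]
\end{proof}

Since $|x^*|\le1$ on $K$, the zero function has error at most $1$. No number of units, and no choice of centers, widths or activations, improves on it by more than $\epsilon$. By the observation after Theorem~\ref{thm:LC}, a second hidden layer makes the error arbitrarily small.

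The space $X$ has a separating dual, so the obstruction comes from the shape of its balls and not from a shortage of functionals. Its $p$-norm was built for this purpose, and we make no claim about the usual $p$-norms of $\ell_p$ and $L_p$.

\end{document}
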